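# Multiplicative Edge Coresets for Correlation Clustering: Optimal Size, a Degree Formula, and Jumps in Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

An edge coreset for correlation clustering is a reweighted subset of the signed pairs that approximates the cost of every clustering. Shihab, Akter and Sharma obtain coresets with $\tilde O(n/\varepsilon^2)$ edges and additive error proportional to the total weight, a guarantee that says little when the optimum is small. We study how many edges are needed for *relative* error $\varepsilon$ on unit-weight instances. First, $O(nk\log(2k)/\varepsilon^2)$ edges preserve all clusterings with at most $k$ clusters. They preserve all clusterings whenever some constant-factor solution has $k$ clusters. Second, for $k\ge2$ this bound is optimal in $n$, $k$ and $\varepsilon$ simultaneously, until it reaches $n^2$. Third, we estimate the smallest coreset of each individual instance by an explicit sum that depends only on the positive degrees and the optimal cost. For fixed $\varepsilon$ the estimate is tight up to a factor $O(\log n)$, an additive $O(n)$ term, and a constant rescaling of $\varepsilon$. The sum shows that coreset size can jump: on some instances, a constant-factor gain in accuracy raises it from $\tilde O(n^{6/5})$ to $\Omega(n^{7/5})$.

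## 1 Introduction

In correlation clustering [4], every pair of $n$ vertices is labeled positive or negative. A partition pays for the positive pairs it separates and the negative pairs it joins. Shihab, Akter and Sharma [14] show that the resulting disagreement class has VC dimension $n-1$. Hence $\tilde O(n/\varepsilon^2)$ sampled edges preserve every cost up to $\varepsilon W$, where $W$ is the total weight. As they point out, this gives no useful approximation ratio when $\mathrm{OPT}\ll\varepsilon W$, which is the regime of data that cluster well.

We ask: *which instances have a small edge coreset with relative error, and how small can it be?* The all-negative graph needs every edge (Example 2.1). Most of its pairs matter, however, only because its good clusterings have very many clusters. We show that the number of clusters, and more finely the degree sequence, controls the answer.

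**Contributions.** Table 1 summarizes the bounds.

- **Coresets from a $k$-cluster solution (Section 3).** Any clustering $\mathcal B$ with $k$ clusters yields a subgraph with $O(nk\log(2k)/\varepsilon^2)$ edges whose error on each clustering $\mathcal C$ is at most $\varepsilon$ times the combined cost of $\mathcal C$ and $\mathcal B$ (Theorem 3.1). There is no $\log n$ factor.
- **A matching lower bound (Section 4).** A disjoint union of $k$ positive cliques needs $\Omega(\min\{n^2,nk\log k/\varepsilon^2\})$ edges (Theorem 4.1).
- **Instance-optimal coresets (Section 5).** A sum $\Psi$ over pairs of degrees bounds the smallest coreset of every instance from both sides (Theorem 5.2). A polynomial-time algorithm attains the upper bound. The jump from $n^{6/5}$ to $n^{7/5}$ follows (Corollary 5.4).

Table 1: Edge coresets. Rows two to four concern unit weights and $k\ge2$. The $\Theta$ bounds are worst-case over the class and are capped at $n^2$.

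| Instances | Clusterings preserved | Error | Edges |
|---|---|---|---|
| all | all | additive $\varepsilon W$ | $\tilde O(n/\varepsilon^2)$ [14] |
| all | at most $k$ clusters | relative | $\Theta(nk\log k/\varepsilon^2)$ |
| with an $O(1)$-approximate $k$-clustering | all | relative | $\Theta(nk\log k/\varepsilon^2)$ |
| any single instance | all | relative | governed by $\Psi$ (Thm. 5.2) |

The closest construction is due to Ailon, Begleiter and Ezra [1]. They sample partners for each vertex from the clusters of a reference $k$-clustering, and estimate cost *differences* from that reference using $n\log n\cdot\mathrm{poly}(k,1/\varepsilon)$ pairs. Theorem 3.1 uses their stratification. The dependent sampling and the analysis giving the optimal size are new. Sampling around an approximate solution is also standard for geometric coresets [11].

For two clusters, $O(n/\varepsilon^2)$ edges suffice even with arbitrary weights [5, 12], and this is optimal for cuts [2]. With three clusters, arbitrary sets of negative edges can require quadratic size [8]. The general non-redundancy bound of Brakensiek and Guruswami [7] is already quadratic on two equal positive cliques. We know of no earlier tight bound for $k\ge3$ on complete instances, and no instance-by-instance bound of the kind proved here. A cut sparsifier of the positive edges, combined with the cluster sizes, does determine every cost approximately [3, 6]. That representation is a sketch and not a sparse instance, and our lower bounds separate the two notions.

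## 2 Preliminaries

Let $G$ be a signed complete graph with unit weights on a set $V$ of $n\ge2$ vertices. We write $\mathrm{obj}_G(\mathcal C)$ for the number of disagreements of a clustering $\mathcal C$, $\mathrm{OPT}$ for its minimum, and $\mathcal C(u)$ for the cluster of $u$. Let $d_u$ be one plus the number of positive neighbors of $u$.

A *reweighted subgraph* $H$ keeps the signs of $G$ and gives each pair a nonnegative weight. Its edges are the pairs of nonzero weight. It is an *$\varepsilon$-coreset* if
$$|\mathrm{obj}_H(\mathcal C)-\mathrm{obj}_G(\mathcal C)|\le\varepsilon\,\mathrm{obj}_G(\mathcal C)$$
for all $\mathcal C$. Let $\mathrm{cs}_\varepsilon(G)$ be the least number of edges in an $\varepsilon$-coreset. Define $\mathrm{cs}_{\varepsilon,k}(G)$ in the same way, requiring accuracy only on clusterings with at most $k$ clusters.

For a function $M$ on pairs, $M(R)$ is its sum over a set $R$ of pairs, $M[X]$ is its sum over the pairs inside $X$, and $M(A,B)$ is its sum over the pairs between $A$ and $B$. For a function $t$ on vertices, $t(X)=\sum_{u\in X}t_u$.

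Put $a_{uv}=1$ on negative pairs and $a_{uv}=-1$ on positive pairs. Let $h_{uv}$ be $a_{uv}$ times the weight of $uv$ in $H$, and let $M=h-a$. Then
$$\mathrm{obj}_H(\mathcal C)-\mathrm{obj}_G(\mathcal C)=c_H+\sum_{S\in\mathcal C}M[S],\tag{1}$$
where $c_H$ does not depend on $\mathcal C$. Our lower bounds use only (1), so they also hold for arbitrary real weights and an arbitrary additive constant.

We use two published results.

- **Cut sparsifiers [5].** For $\eta\in(0,1)$, every $n$-vertex graph has a reweighted subgraph with $O(n/\eta^2)$ edges, computable in polynomial time, that preserves all cuts within a factor $1\pm\eta$. It also preserves the weight separated by any partition, which is half the sum of the cuts of its parts.
- **The Carlen–Lieb–Loss permanent inequality [9].** For a uniformly random permutation $\pi$ of $[s]$ and nonnegative functions $f_1,\dots,f_s$,
$$\mathbb E\prod_i f_i(\pi(i))\le\prod_i\big(\mathbb E f_i(\pi(i))^2\big)^{1/2}.\tag{2}$$

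**Example 2.1** (Two obstructions). In the all-negative graph, joining only $u$ and $v$ costs $1$, and $uv$ is the only pair that pays. A coreset therefore contains every pair.

Weights create the same problem with few clusters. Split an all-negative graph into halves $A,B$, with weight $1$ across and $0$ inside. These weights form a pseudometric. The clustering $\{A,B\}$ costs $0$, while $\{A\setminus u,\ B\setminus v,\ \{u,v\}\}$ pays only for $uv$. All $n^2/4$ crossing pairs are thus needed for three clusters. This is the obstruction of [8, 12], and it is why we assume unit weights.

## 3 Coresets from a $k$-Cluster Solution

**Theorem 3.1** (Relative-error coreset). *Let $\mathcal B$ be a clustering of $G$ with $k$ clusters, and let $\varepsilon\in(0,1)$. There is a reweighted subgraph $H$ with $O(nk\log(2k)/\varepsilon^2)$ edges such that every clustering $\mathcal C$, with any number of clusters, satisfies*
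$$|\mathrm{obj}_H(\mathcal C)-\mathrm{obj}_G(\mathcal C)|\le\varepsilon\big(\mathrm{obj}_G(\mathcal C)+\mathrm{obj}_G(\mathcal B)\big).$$
*Given $\mathcal B$, a randomized polynomial-time algorithm finds such an $H$ with probability at least $0.9$.*

Taking $\mathcal B$ to be a best clustering with at most $k$ clusters gives the following.

**Corollary 3.2.** *Every $G$ has $\mathrm{cs}_{\varepsilon,k}(G)=O(nk\log(2k)/\varepsilon^2)$. If some clustering with $k$ clusters costs $O(\mathrm{OPT})$, the same bound holds for $\mathrm{cs}_\varepsilon(G)$.*

Both of our upper bounds rest on one reduction. Call the clusters of $\mathcal B$ *blocks*, and let $F$ be the set of negative pairs joining different blocks. Cut sparsifiers handle all pairs outside $F$. The number $t_u$ below represents the cost of moving $u$.

**Lemma 3.3** (Reduction). *Let $t_u\ge0$ satisfy $\sum_u(t_u-|\mathcal B(u)|)_+\le3\,\mathrm{obj}_G(\mathcal B)$. For a block $K$, put $K^\circ=\{v\in K:t_v\le2|K|\}$. Let $g$ be nonnegative weights on $F$, and let $N=g-1$ on $F$ and $N=0$ elsewhere. Suppose that, for some $\eta\in(0,1)$,*
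$$|N[X]|\le\eta\big(|X|^2+t(X)\big)\quad\text{for all }X\subseteq V,\tag{Q}$$
$$\sum_{u\in V,\,K\in\mathcal B}\big(|N(u,K^\circ)|-\eta(t_u+|K|)\big)_+\le\eta\,\mathrm{obj}_G(\mathcal B).\tag{L}$$
*Then adding $O(n/\eta^2)$ edges to $g$ gives a reweighted subgraph with error $O(\eta)(\mathrm{obj}_G(\mathcal C)+\mathrm{obj}_G(\mathcal B))$ on every $\mathcal C$.*

The proof (Appendix A) expands each cluster around a block that it resembles. Condition (L) controls the linear term and (Q) controls the quadratic term.

Independent sampling would need a union bound over all vertices in (L), at a cost of $\log n$. We instead join blocks by random matchings, which fix the vertex-to-block weights almost exactly. Inequality (2) shows that these matchings still have Poisson tails, and such tails give (Q) with only a factor $\log k$. Appendix B contains the proof of Theorem 3.1.

## 4 A Matching Lower Bound

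Let $G_{n,k}$ be the instance whose positive graph consists of $k$ disjoint cliques, with sizes differing by at most one.

**Theorem 4.1** (Optimality in all parameters). *There is $\varepsilon_0>0$ such that, for all $2\le k\le n$ and $0<\varepsilon\le\varepsilon_0$,*
$$\mathrm{cs}_\varepsilon(G_{n,k})\ge\mathrm{cs}_{\varepsilon,k}(G_{n,k})=\Omega\big(\min\{n^2,\ nk\log k/\varepsilon^2\}\big).$$

Suppose $H$ has average degree $D$. Its weight from a vertex into a random set of size about $n/k$ is off by a relative amount of order $\min\{1,\sqrt{k\log k/D}\}$ with probability at least of order $1/k$. Collecting such vertices gives a small rectangle with large error. We then test $\Theta(k)$ disjoint rectangles at once. This adapts the discrepancy argument of Erdős and Spencer [10] to sparse matrices with arbitrary weights, using a grouping idea of Montgomery-Smith [13]. The details are in Appendix C.

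## 5 Instance-Optimal Coresets

**Definition 5.1** (Degree sum). Number the vertices so that $d_1\le\dots\le d_n$. Let $\tau$ be the largest real number with $\sum_i(\tau-d_i)_+\le\mathrm{OPT}$, and put $t_i=\max\{d_i,\tau\}$. In words, $\mathrm{OPT}$ is spent on raising the lowest degrees to a common level. For $\gamma>0$, define
$$\Psi_\gamma(G)=\sum_{(i,j):\ \gamma t_j\le i<j}\frac1{t_i+\sqrt{t_j}}.$$

The sum can only decrease when $\gamma$ or any $t_i$ increases.

**Theorem 5.2** (Coreset size of every instance). *There is an absolute constant $C$ such that every $G$ satisfies*
$$\mathrm{cs}_\varepsilon(G)\le C\varepsilon^{-2}\big(\Psi_{\varepsilon/C}(G)+n\big)\log n\qquad(0<\varepsilon<1),$$
$$\mathrm{cs}_\varepsilon(G)\ge\Psi_{C\varepsilon}(G)/C-Cn\log(1/\varepsilon)\qquad(0<\varepsilon\le1/C).$$
*A randomized polynomial-time algorithm attains the upper bound with probability at least $0.9$.*

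Thus, for fixed small $\varepsilon$, the algorithm finds a $C^2\varepsilon$-coreset with $O((\mathrm{cs}_\varepsilon(G)+n)\log n)$ edges on every instance. The factor $\varepsilon^{-2}\log n$ in the upper bound is necessary. Indeed, $G_{n,\sqrt n}$ has $\Psi_\gamma\le n^{3/2}$, and Theorem 4.1 applies to it.

Stars explain the shape of $\Psi$. Forming a new cluster from vertex $j$ and $b$ vertices of degree about $t_i$ costs about $t_j+bt_i+b^2$. If these vertices are joined to $j$ by coreset edges of weight $w$, the coreset charges $bw$ for those edges. The choice $b\approx\sqrt{t_j}$ forces $w=O(t_i+\sqrt{t_j})$. The constraint disappears when fewer than about $\varepsilon t_j$ such vertices exist, because their total weight to $j$ is then negligible. Appendix D proves the upper bound and Appendix E the lower bound.

**Corollary 5.3** (Regular instances). *Fix a sufficiently small $\varepsilon$. If $d_u=d=o(n)$ for all $u$, then $\mathrm{cs}_\varepsilon(G)$ lies between $\Omega(n^2/d)$ and $O(n^2\log n/d)$, whatever the positive graph is.*

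*Proof.* The singleton clustering shows that $\mathrm{OPT}\le nd/2$. Hence $d\le t_i\le3d/2$ for all $i$, and $\Psi_\gamma=\Theta(n^2/d)$ for $\gamma\le1$. □

**Corollary 5.4** (A jump in accuracy). *For every fixed $\varepsilon<1/(3C^2)$ there are arbitrarily large instances with*
$$\mathrm{cs}_\varepsilon(G)=\Omega(n^{7/5})\qquad\text{and}\qquad\mathrm{cs}_{3C^2\varepsilon}(G)=O(n^{6/5}\log n).$$

*Proof.* For a large integer $x$, take $x$ large positive cliques of size $x^4$ and $\lceil2C\varepsilon x^2\rceil$ small ones of size $x^2$. Then $n=\Theta(x^5)$, $\mathrm{OPT}=0$, and $t_i$ is the size of the clique of $i$.

Pairs of two small-clique vertices or two large-clique vertices contribute $O(x^6)$ to $\Psi_\gamma$. A mixed pair $i<j$ contributes $1/(2x^2)$ exactly when $i\ge\gamma x^4$. For $\gamma=C\varepsilon$ there are $\Omega(x^9)$ such pairs. For $\gamma=3C\varepsilon$ there are none. Apply Theorem 5.2. □

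## 6 Limitations and Conclusion

Our constructions read all the signs, so they do not operate in the sparse edge-observation model of [14]. Their output is a weighted incomplete instance, to which algorithms for complete graphs need not apply. The lower bounds concern sparse instances and not general sketches. Theorem 5.2 leaves a gap of $\varepsilon^{-2}\log n$, rescales $\varepsilon$, and does not resolve sizes below $n\log(1/\varepsilon)$.

Within these limits, the cost of passing from additive to relative error is now known. With $k$ clusters it is a factor $\Theta(k\log k)$ over $n/\varepsilon^2$. For an individual instance it can be read from the degree sequence and the optimal cost.

## A Proof of the Reduction

*Proof of Lemma 3.3.* Add an $\eta$-cut sparsifier of the positive graph. Its error on $\mathcal C$ is at most $\eta\,\mathrm{obj}_G(\mathcal C)$. Add another for the graph of negative pairs inside blocks, which has at most $\mathrm{obj}_G(\mathcal B)$ edges. This sparsifier preserves the separated weight and, by the singleton partition, the total weight. It therefore preserves the joined weight up to $2\eta\,\mathrm{obj}_G(\mathcal B)$. The remaining error is $\sum_{S\in\mathcal C}N[S]$.

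Put
$$\delta_u=|\mathcal C(u)\triangle\mathcal B(u)|+(t_u-|\mathcal B(u)|)_+.$$
A pair on which $\mathcal C$ and $\mathcal B$ differ is a disagreement of one of them. Hence $\delta(V)\le2\,\mathrm{obj}_G(\mathcal C)+5\,\mathrm{obj}_G(\mathcal B)$.

Match $S\in\mathcal C$ with $K\in\mathcal B$ if $|S\cap K|>\frac12\max\{|S|,|K|\}$. Each set has at most one match. Fix $S$ and let $K$ be its match, with $K=K^\circ=\emptyset$ if there is none. Put $X^+=S\setminus K^\circ$, $X^-=K^\circ\setminus S$, and $X=X^+\cup X^-$. Since $N$ vanishes inside $K$,
$$N[S]=2N[X^+]-N[X]+\sum_{u\in X^+}N(u,K^\circ).$$

We claim that every $u\in X$ satisfies $\max\{|\mathcal C(u)|,|\mathcal B(u)|\}\le2\delta_u$. This is immediate if $\mathcal C(u)$ and $\mathcal B(u)$ are not matched to each other. Otherwise $u\in(S\cap K)\setminus K^\circ$, and then $\delta_u>|K|>|S|/2$.

The claim gives $t_u\le3\delta_u$ on $X$, and
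$$|X|^2\le2|X^+||S|+2|X^-||K|\le4\delta(X).$$
For $u\in X^+$ it also gives $t_u+|K|\le3\delta_u+2|S|\le7\delta_u$. By (Q), $|N[S]|$ is therefore at most $28\eta\,\delta(X)$ plus the terms of (L) indexed by $(u,K)$ with $u\in X^+$.

As $S$ varies, each vertex lies in at most two of the sets $X$, and each term of (L) is used at most once. The total is at most $56\eta\,\delta(V)+\eta\,\mathrm{obj}_G(\mathcal B)$. □

## B Proof of the $k$-Cluster Upper Bound

Let $\eta$ be a small constant multiple of $\varepsilon$. Set $L=\lceil16\eta^{-2}\ln(10k)\rceil$ and $t_u=|\mathcal B(u)|$, so that $K^\circ=K$. Order the blocks $K_1,\dots,K_k$ by nondecreasing size.

For each $i<j$, write a list containing every vertex of $K_j$ exactly $L$ times. Beside it write a concatenation of independent uniform permutations of $K_i$, truncated to the same length. Each position gives a pair, which receives weight $|K_i|/L$. Let $g$ be the accumulated weight. There are at most $Lkn$ positions in all, and $\mathbb Eg_{uv}=1$ for every pair between blocks. We retain the weights on $F$.

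**Lemma B.1** (Poisson tails). *Let $R$ be a nonempty set of pairs between blocks, each with its smaller block of size at most $s$. Put $Z=Lg(R)/s$ and $\mu=\mathbb EZ=L|R|/s$. Then $\operatorname{Var}Z\le2\mu$, and for $x>0$,*
$$\Pr[|Z-\mu|\ge x]\le2\exp\big(-\tfrac x4\ln(1+x/\mu)\big).$$

*Proof.* Write $Z=\sum_pz_p$ over the positions. Each $z_p\in[0,1]$ depends on one entry of one permutation, and different positions use different entries. By independence, (2), and convexity, every real $\theta$ satisfies
$$\mathbb Ee^{\theta Z}\le\prod_p\big(1+(e^{2\theta}-1)\mathbb Ez_p\big)^{1/2}\le\exp\big(\tfrac\mu2(e^{2\theta}-1)\big).$$
Expanding at $\theta=0$ gives the variance bound. The display also says that $Z/2$ obeys the Chernoff bounds of a Poisson variable with mean $\mu/2$. The upper tail follows from $(1+r)\ln(1+r)-r\ge\frac r2\ln(1+r)$. The lower tail is at most $e^{-x^2/(4\mu)}$, which suffices because $\ln(1+r)\le r$. □

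*Proof of Theorem 3.1.* We verify the two conditions of Lemma 3.3.

**Condition (Q).** For $s$ a power of two, let $F_s$ consist of the pairs of $F$ whose smaller block has size in $(s/2,s]$. Their endpoints lie in $V_s=\{u:t_u>s/2\}$. At most $k$ of the sets $F_s$ are nonempty.

Fix $Y\subseteq V_s$ of size $b\ge1$. Let $R$ be the set of pairs of $F_s$ inside $Y$, and put
$$\lambda=\sum_{u\in Y}\big(1+\ln(2t_u/s)\big)\ge b.$$
We bound the probability that
$$|N(R)|\le\eta(|R|+s\lambda)\tag{3}$$
fails, and may assume $R\ne\emptyset$. Apply Lemma B.1 with $x=\eta\mu+\eta L\lambda$. Since $|R|\le b^2/2$, we have $x/\mu\ge\eta(1+2s/b)$. Concavity gives $\ln(1+x/\mu)\ge\eta\ln(2+2s/b)$. Using $(1+p)(\ln2+q)\ge(1+p+q)/2$ for $p,q\ge0$, the exponent in Lemma B.1 has absolute value at least
$$\frac{\eta^2L}8\sum_{u\in Y}\Big(1+\ln\frac{2t_u}s+\ln\Big(1+\frac sb\Big)\Big)\ge\sum_{u\in Y}\ln\frac{200k^2t_u}b.$$
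Because $\sum_u1/t_u=k$, the failure probabilities over all $Y$ of size $b$ sum to at most
$$\frac2{b!}\Big(\frac b{200k}\Big)^b\le2\Big(\frac e{200k}\Big)^b.$$
Summing over $b$ and $s$, inequality (3) holds throughout with probability at least $0.97$.

Given $X$, add (3) over $s$ with $Y=X\cap V_s$. A vertex $u$ contributes
$$\sum_{s<2t_u}s\big(1+\ln(2t_u/s)\big)\le2t_u\sum_{j\ge0}2^{-j}(1+j\ln2)\le7t_u$$
to the terms $s\lambda$. So (Q) holds with $7\eta$.

**Condition (L).** Fix $u$ and a block $K$ not containing $u$; the other terms of (L) vanish. If $K$ precedes $\mathcal B(u)$, then $g(u,K)=|K|$. Otherwise the number of occurrences of $u$ is within one of $L|K|/t_u$, so $|g(u,K)-|K||\le t_u/L\le\eta|K|$.

Let $P$ be the set of positive pairs between $u$ and $K$, and put $D=g(P)-|P|$. Then $|N(u,K)|\le\eta|K|+|D|$. Lemma B.1 with $s=|K|$ gives $\mathbb ED^2\le2|K||P|/L$, so
$$\mathbb E(|D|-\eta|K|)_+\le\frac{\mathbb ED^2}{4\eta|K|}\le\frac{\eta|P|}{32}.$$
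The sizes $|P|$ sum to at most $2\,\mathrm{obj}_G(\mathcal B)$. By Markov's inequality, (L) holds with $2\eta$ with probability at least $15/16$.

Both conditions thus hold with $7\eta$ with probability at least $0.9$, and Lemma 3.3 completes the proof. □

## C Proof of the $k$-Cluster Lower Bound

We use $h$ and $M$ from (1).

**Lemma C.1** (A rectangle with large error). *Let $U,U'$ be disjoint sets of size at least $n/24$, with all pairs between them negative. Suppose each $u\in U$ has at most $D$ nonzero values of $h$ into $U'$. Let $s,\ell$ be positive integers with $s\le11^{-\ell}n/400$, and suppose $D':=96sD/n\le s/2$. Then there are $A\subseteq U$ and $B\subseteq U'$ with $|A|=s$, $|B|\le2s$, and*
$$|M(A,B)|\ge\theta s^2,\qquad\theta=\frac1{8\sqrt{1+D'/\ell}}.$$

*Proof.* Choose a uniform $2s$-subset $B_0\subseteq U'$, and split it into $B_+$ and $B_-$ by independent fair signs. Fix $u\in U$. With probability at least $1/2$, the support of $h_{u\cdot}$ in $B_0$ has size at most $D'$. Condition on such a $B_0$.

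If $h(u,B_0)\le s$, then $M(u,B_0)\le-s$, so one of $|M(u,B_\pm)|$ is at least $s/2$.

Otherwise the values $|M_{uv}|$ on the support sum to at least $s-D'\ge s/2$. Divide the support into $\ell$ groups of size at most $1+D'/\ell$. By the Paley–Zygmund inequality and symmetry, a randomly signed sum is at least half the Euclidean norm of its coefficients with probability at least $3/32>1/11$. The signed sum off the support is nonnegative with probability at least $1/2$. These $\ell+1$ events are independent. When all occur, Cauchy–Schwarz in each group gives $M(u,B_+)-M(u,B_-)\ge2\theta s$.

So, with probability at least $11^{-\ell}/4$, one of the four numbers $\pm M(u,B_\pm)$ is at least $\theta s$. For some outcome, the same one of the four works for at least $11^{-\ell}|U|/16\ge s$ vertices. Let $A$ consist of $s$ of them. □

*Proof of Theorem 4.1.* Let $H$ have $m$ edges and be accurate on clusterings with at most $k$ clusters. Clearly $m\ge1$, so we may assume $n\ge10^4$. Divide the cliques into two groups, each with at least $n/6$ vertices. At least $n/12$ vertices of the first group meet at most $D=12m/n$ edges of $H$. Set
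$$s=\Big\lceil\frac n{10^4k}\Big\rceil,\qquad\ell=\Big\lfloor\log_{11}\frac n{400s}\Big\rfloor,\qquad q=\Big\lfloor\min\Big\{\frac k2,\frac n{48s}\Big\}\Big\rfloor.$$
All three are positive, with $s=\Theta(n/k)$, $\ell=\Theta(\log k)$, and $q=\Theta(k)$.

If $D'>s/2$, then $m=\Omega(n^2)$. Otherwise apply Lemma C.1 $q$ times, deleting the two sets found each time. At least $n/24$ eligible vertices always remain on each side. This gives disjoint sets $A_i,B_i$ with
$$\sum_i|M(A_i,B_i)|=\Omega(\theta n^2/k).$$

Spread all other vertices evenly over $k$ bins. For $\sigma,\sigma'\in\{\pm1\}$, define a clustering as follows. Put $A_i$ in bin $2i-1$ if $\sigma=1$, and in bin $2i$ otherwise. Put $B_i$ in bin $2i-1$ if $\sigma'M(A_i,B_i)>0$, and in bin $2i$ otherwise. Each of the four clusterings has at most $k$ clusters, all of size $O(n/k)$, so it costs $O(n^2/k)$.

Multiply (1) by $\sigma\sigma'$ and add over the four choices. Every term cancels except those between $A_i$ and $B_i$, which leave $2\sum_i|M(A_i,B_i)|$. This quantity is therefore $O(\varepsilon n^2/k)$, and $\theta=O(\varepsilon)$. For $\varepsilon\le\varepsilon_0$ this forces $D'=\Omega(\ell/\varepsilon^2)$. Hence
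$$m=\Theta(n^2D'/s)=\Omega(nk\log k/\varepsilon^2).\qquad\square$$

## D Proof of the Instance Upper Bound

*Proof of Theorem 5.2, upper bound.* Compute a clustering $\mathcal B$ of cost at most $3\,\mathrm{OPT}$ in deterministic polynomial time [15]. In this proof, define $t_i$ using $\mathrm{obj}_G(\mathcal B)$ in place of $\mathrm{OPT}$. This can only increase the $t_i$, so it can only decrease $\Psi$. We have $1\le t_i\le2n$. Since $\sum_u(d_u-|\mathcal B(u)|)_+\le2\,\mathrm{obj}_G(\mathcal B)$, the hypothesis on $t$ in Lemma 3.3 holds.

Let $\eta$ be a small constant multiple of $\varepsilon$, and put $L=30\eta^{-2}\ln n$. Call a pair $i<j$ *light* if $i<\eta t_j$. Set
$$w_{ij}=\begin{cases}t_j&\text{if the pair is light,}\\ \max\{t_i,\sqrt{t_j}\}&\text{otherwise.}\end{cases}$$
Keep each pair of $F$ independently with probability $p_{ij}=\min\{1,L/w_{ij}\}$, and give it weight $1/p_{ij}$. The expected number kept is at most $L(2\Psi_\eta+n)$.

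Let $R\subseteq F$ be fixed, with $w_{ij}\le s$ on $R$. The summands of $N(R)$ are centered, are bounded by $s/L$, and have variance at most $s/L$. Bernstein's inequality gives, for $\lambda\ge1$,
$$\Pr\big[|N(R)|>\eta(|R|+\lambda s)\big]\le2n^{-10\lambda}.\tag{4}$$
We apply (4) to four families of sets.

1. For each $u$ and block $K$, take the pairs of $F$ between $u$ and $K^\circ$, with $s=t_u+2|K|$ and $\lambda=1$.
2. For each $j$, take the set $R_j$ of light pairs of $F$ with larger index $j$, with $s=t_j$ and $\lambda=1$.
3. For each integer $\ell\ge0$ and nonempty $Y\subseteq\{u:t_u\ge2^\ell\}$, take the non-light pairs $i<j$ of $F$ inside $Y$ with $w_{ij}=t_i\in[2^\ell,2^{\ell+1})$. Use $s=2^{\ell+1}$ and $\lambda=|Y|$.
4. For each nonempty $X$, take the non-light pairs $i<j$ of $F$ inside $X$ with $\sqrt{t_j}>t_i$. Use $s=\sqrt{t(X)}$ and $\lambda=|X|$.

There are at most $n^b$ vertex sets of size $b$. By a union bound, all these estimates hold with probability at least $0.95$.

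The first family gives (L) with $3\eta$, every summand being zero.

For (Q), note that $|R_j|\le\eta t_j$ and $N\ge-1$. The second family therefore gives
$$\sum_{e\in R_j}|N_e|\le N(R_j)+2|R_j|\le4\eta t_j.$$
So the light pairs contribute at most $4\eta\,t(X)$ to $|N[X]|$. For the other pairs, use the third family with $Y=\{u\in X:t_u\ge2^\ell\}$, together with the fourth family. Their contribution is at most
$$\eta\Big(\tfrac12|X|^2+4t(X)+|X|\sqrt{t(X)}\Big).$$
Hence (Q) holds with $9\eta$.

Lemma 3.3 and the inequality $\mathrm{obj}_G(\mathcal B)\le3\,\mathrm{obj}_G(\mathcal C)$ give an $\varepsilon$-coreset. With probability at least $0.95$, the sample is at most twenty times its expected size. □

## E Proof of the Instance Lower Bound

Fix an $\varepsilon$-coreset with $\varepsilon\le1/200$. We use $h$ and $M$ from (1), and $t_i$ from Definition 5.1.

Let $A_1,B_1,\dots,A_q,B_q$ be disjoint sets with union $X$. Remove $X$ from an optimal clustering, and add as clusters either the sets $A_i\cup B_i$ or the sets $A_i$ and $B_i$ separately. Both clusterings cost at most $\mathrm{OPT}+t(X)+\sum_i(|A_i|+|B_i|)^2$. Subtracting the two instances of (1) gives
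$$\Big|\sum_iM(A_i,B_i)\Big|\le2\varepsilon\Big(\mathrm{OPT}+t(X)+\sum_i(|A_i|+|B_i|)^2\Big).\tag{5}$$

**Lemma E.1** (Star packing). *Let $U,U'$ be disjoint, with $|U|=r$ and $|U'|\ge2r$. Suppose $t\le\alpha$ on $U$ and $t\le\beta$ on $U'$, and put $w=\alpha+\sqrt\beta$. If*
$$r\ge200w,\qquad r\ge200\varepsilon\beta,\qquad\mathrm{OPT}\le16r\alpha,$$
*then the coreset has at least $r|U'|/(100w)$ edges between $U$ and $U'$.*

*Proof.* Suppose it has fewer. Call $v\in U'$ *typical* if it has at most $r/(25w)$ coreset edges into $U$ and at most $r/16$ positive neighbors in $U$. At most $|U'|/4$ vertices fail the first condition. At most $16\alpha\le|U'|/4$ fail the second, because $U$ meets at most $r\alpha$ positive pairs. So at least $r$ vertices are typical.

We build disjoint stars, each with a typical center and a nonempty set of leaves in $U$, until at least $r/2$ leaves are used. At any earlier stage, let $A$ be the unused part of $U$, and let $B$ consist of $\lceil r/2\rceil$ unused typical vertices. By (5),
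$$|M(A,B)|\le2\varepsilon(17r\alpha+r\beta+4r^2)\le12r^2/200.$$
Some $v\in B$ therefore has $M(v,A)\ge-r/8$. Since $a(v,A)\ge|A|-r/8\ge3r/8$, we get $h(v,A)\ge r/4$. The positive values $h_{vu}$ with $u\in A$ thus have average at least $6w$.

Let $\Lambda\subseteq A$ index the $\lceil w\rceil$ largest of these values, or all of them if there are fewer. Then
$$M(v,\Lambda)\ge h(v,\Lambda)-|\Lambda|\ge\tfrac56h(v,\Lambda)\ge5w|\Lambda|.\tag{6}$$
Either $|\Lambda|\ge w$ or $h(v,\Lambda)\ge r/4$. Consequently
$$M(v,\Lambda)\ge\min\{5w^2,\ r/5\}\ge40\varepsilon\beta.\tag{7}$$
Add the star with center $v$ and leaves $\Lambda$.

Suppose the process ends with $q$ stars and $z\ge r/2$ leaves. Let $T>0$ be the sum of $M(v,\Lambda)$ over the stars. By (6) and (7), $T\ge5wz$ and $T\ge40\varepsilon\beta q$. Each star has $(|\Lambda|+1)^2\le8w|\Lambda|$. Applying (5) to all the stars gives
$$T\le2\varepsilon(16r\alpha+\alpha z+\beta q+8wz)\le82\varepsilon wz+2\varepsilon\beta q\le(17\varepsilon+\tfrac1{20})T<T,$$
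a contradiction. □

*Proof of Theorem 5.2, lower bound.* Put $\gamma=1600\varepsilon$ and $w_{ij}=t_i+\sqrt{t_j}$. A *term* is a pair $(i,j)$ with $\gamma t_j\le i<j$, and its value is $1/w_{ij}$. Let $m$ be the number of vertices with $d_i<\tau$, so that $\mathrm{OPT}\le m\tau$.

The terms with $i\ge m/2$ carry at least a quarter of $\Psi_\gamma$. For $j>m$, the map $i\mapsto m+1-i$ sends each term with $i<m/2$ to a term of equal value whose first index exceeds $m/2$. The terms with $j\le m$ all have the same value. If one of them has $i<m/2$, then every pair $m/2\le i<j\le m$ is a term, and there are at least $\frac14\binom m2$ such pairs.

Next discard the terms with $i<1600w_{ij}$. Each has value at most $1600/i$ and satisfies $1600\varepsilon t_j\le i\le3200t_j$. Their total is $O(n\log(1/\varepsilon))$. Call the remaining terms with $i\ge m/2$ *good*. Their values sum to at least $\Psi_\gamma/4-O(n\log(1/\varepsilon))$.

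Let $I_p=\{2^p,\dots,2^{p+1}-1\}$. For each box $I_p\times I_{p'}$ containing a good term, choose one of largest value, say $(i,j)$. Here $2\le p\le p'$. Apply Lemma E.1 with
$$U=I_{p-2},\qquad U'=I_{p'-1},\qquad\alpha=t_i,\qquad\beta=t_j.$$
Since $r=2^{p-2}>i/8$, we have $r\ge200w_{ij}$, $r\ge200\varepsilon t_j$, and $\mathrm{OPT}\le2i\,t_i\le16r\alpha$. The lemma gives at least $2^{p+p'}/(800w_{ij})$ coreset edges between $U$ and $U'$. This is at least $1/800$ of the total value of the good terms in the box.

Different boxes give disjoint sets of edges. Summing over the boxes,
$$\mathrm{cs}_\varepsilon(G)\ge\frac{\Psi_{1600\varepsilon}(G)}{3200}-O\big(n\log(1/\varepsilon)\big).\qquad\square$$
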